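# Canonicity in Four Inclusions

Claude

*Autonomous unpublished manuscript*

> *Simplify, simplify.*
>
> —Henry David Thoreau (*Walden*, 1854)

**Abstract**

We give a short proof of Dershowitz's theorem that a good, fair and clean derivation has a canonical limit when minimal proofs are unique. The setting is that of well-founded proof orderings in which replacing a subproof introduces no extraneous assumptions. This proviso is tacit in the original, and we show that it cannot be omitted.

## 1 Introduction

We prove the main theorem of [Dershowitz, 2003], its Theorem 3, by examining a single set: the set $M$ of minimal proofs from all the formulæ that a derivation ever produces. Write $\Gamma M$ for the assumptions of these proofs, $E_\infty$ for the limit of the derivation, and $N$ for the normal-form proofs of its theory. Each hypothesis of the theorem supplies one inclusion:

| Hypothesis | Inclusion |
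|---|---|
| The derivation is good | $\Gamma M\subseteq E_\infty$ |
| It is also clean | $E_\infty\subseteq\Gamma M$ |
| It is also fair | $M\subseteq N$ |
| Minimal proofs are also unique | $N\subseteq M$ |

Hence $E_\infty=\Gamma N$, which is the definition of canonicity. The theory of saturated, complete, reduced and similar presentations, through which the earlier argument passes, is not needed. Nor is any proof normalized step by step.

The proof occupies Sections 2–4 and relies on no outside results. Section 5 contains by-products and explains the proviso on replacement.

## 2 Proof Systems

The framework and notation come from [Dershowitz, 2003]. There is a set $\mathbb A$ of formulæ and a set $\mathbb P$ of proofs. A proof $p$ has a set of assumptions $\Gamma p\subseteq\mathbb A$ and a conclusion $\Delta p\in\mathbb A$. For a set $P$ of proofs, $\Gamma P$ collects all their assumptions and $\Delta P$ all their conclusions. A *presentation* is a set $A$ of formulæ. Its proofs and its *theory* are

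$$\Pi A := \{p\in\mathbb P : \Gamma p\subseteq A\},\qquad A^* := \Delta\,\Pi A .$$

(The original defines $A^*$ by $\Gamma p=A$ and postulates weakening, which gives the same set.)

Proofs carry two well-founded partial orderings, the *proof ordering* $\geq$ and the *subproof relation* $\trianglerighteq$. The definitions below only compare proofs of the same formula, so we restrict $\geq$ to such pairs. Each formula $a$ has a *trivial* proof $\widehat a$, with $\Gamma\widehat a=\{a\}$, $\Delta\widehat a=a$, and no proper subproofs. Thus $A\subseteq A^*$, and $A\subseteq B$ implies $A^*\subseteq B^*$. The postulates are:

$$A^{**}=A^* \tag{1}$$

$$a\in\Gamma p\;\Rightarrow\;p\trianglerighteq\widehat a \tag{2}$$

$$p\trianglerighteq q\;\Rightarrow\;\Gamma p\supseteq\Gamma q \tag{3}$$

$$p\triangleright q>r\;\Rightarrow\;\exists v\in\Pi(\Gamma p\cup\Gamma r).\;\;p>v\triangleright r \tag{4}$$

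The replacement postulate (4) is stated as in [Bonacina and Dershowitz, 2007, Eq. 7]. The 2003 paper prints only $v\in\mathbb P$, but relies on the restriction on $\Gamma v$. Without that restriction the theorem is false (Section 5).

## 3 Canonical Systems

The *minimal* members of a set $P$ of proofs are

$$\mu P := \{p\in P : \text{no } q\in P \text{ has } q<p\}.$$

Write $P\sqsupseteq Q$ if every $p\in P$ has some $q\in Q$ with $p\geq q$. Write $P\sqsupset Q$ if this holds with $p>q$. Since $>$ is well-founded,

$$P\sqsupseteq\mu P,\qquad\text{and so}\qquad\Delta\,\mu P=\Delta P. \tag{5}$$

**Definition 1 (Canonicity)** The *normal-form proofs* of $A$ are the members of $\mu\Pi A^*$. Put $A^\sharp:=\Gamma\,\mu\Pi A^*$, and call $A$ *canonical* if $A=A^\sharp$. *Minimal proofs are unique* for $A$ if no two of its normal-form proofs have the same conclusion.

**Definition 2 (Redundancy)** Write $A\succsim B$ if $A^*=B^*$ and $\Pi A\sqsupseteq\Pi B$. The *redundant* formulæ of $A$ are $\rho A:=\{a\in A: A\succsim A\setminus\{a\}\}$.

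**Lemma 1** *Every subproof of a member of $\mu\Pi A$ belongs to $\mu\Pi A$.*

**Proof.** Let $p\in\mu\Pi A$ and $p\triangleright q$. By (3), $q\in\Pi A$. If some $r\in\Pi A$ had $r<q$, then (4) would give a $v\in\Pi A$ with $v<p$. ∎

**Lemma 2** *A formula $a\in A$ is redundant iff $a\notin\Gamma\,\mu\Pi A$.*

**Proof.** If $a\notin\Gamma\,\mu\Pi A$, then $\mu\Pi A\subseteq\Pi(A\setminus\{a\})$. By (5), deleting $a$ then worsens no proof and loses no theorem. If instead $a\in\Gamma p$ with $p\in\mu\Pi A$, then the only $q\leq p$ in $\Pi A$ is $p$ itself, and $p\notin\Pi(A\setminus\{a\})$. ∎

## 4 Derivations

A *derivation* is a sequence of presentations $E_0\rightsquigarrow E_1\rightsquigarrow\cdots$. Its union and its *limit* are

$$E_*:=\bigcup_i E_i,\qquad E_\infty:=\bigcup_j\bigcap_{i\geq j}E_i .$$

A *critical obligation* of $E$ is a proof in $\Pi E$ that is not a normal-form proof of $E$, although all its proper subproofs are. Let $C(E)$ be the set of these.

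**Definition 3** A derivation is *good* if $E_i\succsim E_{i+1}$ for all $i$. A good derivation is *fair* if $C(E_\infty)\sqsupset\Pi E_*$, and *clean* if $\rho E_*\cap E_\infty=\emptyset$.

Fix a good derivation, and put

$$M:=\mu\Pi E_*,\qquad N:=\mu\Pi E_0^* .$$

**Lemma 3** *We have $\Gamma M\subseteq E_\infty$ and $E_\infty^*=\Delta M=E_0^*$.*

**Proof.** Let $a\in\Gamma M$. Then $a$ lies in some $E_i$, and $\widehat a\in M$ by (2) and Lemma 1. Whenever $a\in E_i$, goodness gives a $q\leq\widehat a$ in $\Pi E_{i+1}\subseteq\Pi E_*$. Minimality forces $q=\widehat a$, so $a\in E_{i+1}$. Hence $a\in E_\infty$.

It follows that $M\subseteq\Pi E_\infty\subseteq\Pi E_*$, so $E_\infty^*=\Delta M=(E_*)^*$ by (5). All the $E_i$ have the same theory, so $E_0\subseteq E_*\subseteq E_0^*$, and $(E_*)^*=E_0^*$ by (1). ∎

In particular, $N$ is also the set of normal-form proofs of $E_\infty$.

**Lemma 4** *If the derivation is fair, then $M\subseteq N$.*

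**Proof.** Otherwise, choose $p\in M\setminus N$ minimal with respect to $\trianglerighteq$. Its proper subproofs lie in $M$ by Lemma 1, and therefore in $N$. By Lemma 3, $p\in\Pi E_\infty$, so $p$ is a critical obligation of $E_\infty$. Fairness gives a smaller proof in $\Pi E_*$, contradicting $p\in M$. ∎

**Theorem 1** *In a proof system as in Section 2, let a good derivation be fair and clean, and let minimal proofs be unique for $E_0$. Then the limit is canonical: $E_\infty=E_\infty^\sharp=E_0^\sharp$.*

**Proof.** No formula of $E_\infty$ is redundant in $E_*$, so $E_\infty\subseteq\Gamma M$ by Lemma 2. With Lemma 3, this gives $E_\infty=\Gamma M$.

A proof $n\in N$ has its conclusion in $E_0^{**}=E_0^*=\Delta M$, so some $p\in M$ proves the same formula. By Lemma 4, $p\in N$, and uniqueness gives $n=p$. Thus $M=N$, and

$$E_\infty=\Gamma M=\Gamma N=E_\infty^\sharp=E_0^\sharp. \qquad ∎$$

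## 5 Variations

Nothing in this section is needed for Theorem 1. We shall twice use the following observation:

$$\mu P\subseteq Q\subseteq P\;\Rightarrow\;\mu Q=\mu P. \tag{6}$$

Indeed, a member of $\mu P$ remains minimal in $Q$. In the other direction, each $q\in\mu Q$ has some $p\leq q$ in $\mu P\subseteq Q$ by (5), and then $p=q$.

**Completeness.** Even without uniqueness or cleanliness, a good and fair derivation has $M\subseteq\Pi E_\infty\cap N$ and $\Delta M=E_\infty^*$. So its limit supports a normal-form proof of every theorem, which is Lemma 6 of [Dershowitz, 2003].

**Converse.** A good derivation with a canonical limit is fair and clean, whether or not minimal proofs are unique. For if $E_\infty=\Gamma N$, then $N\subseteq\Pi E_*\subseteq\Pi E_0^*$, and $M=N$ by (6). A critical obligation of $E_\infty$ now lies in $\Pi E_*\setminus M$, so $\Pi E_*$ contains a smaller proof. Also, $E_\infty=\Gamma M$ is disjoint from $\rho E_*$ by Lemma 2.

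**Saturation.** Call $A$ *saturated* if $\mu\Pi A^*\subseteq\Pi A$, and *reduced* if $A=\Gamma\,\mu\Pi A$. Theorem 2 of [Dershowitz, 2003] says that $A$ is canonical iff it has both properties. Saturation just means $A^\sharp\subseteq A$, so it follows from canonicity. For saturated $A$, (6) gives $\mu\Pi A=\mu\Pi A^*$, so "reduced" and "canonical" are the same equation.

**Three descriptions.** Applying (2) and Lemmata 1 and 2 to $A^*$ gives that paper's three descriptions of the canonical basis:

$$\Gamma\,\mu\Pi A^*\;=\;\{a:\widehat a\in\mu\Pi A^*\}\;=\;A^*\setminus\rho A^* .$$

**Replacement.** Suppose that (4) asked only for $v\in\mathbb P$, as printed in 2003. Take two formulæ, $a$ and $c$, and six proofs:

| Proof | Assumptions | Conclusion | Proper subproofs |
|---|---|---|---|
| $\widehat a$ | $a$ | $a$ | none |
| $q$ | $a$ | $a$ | $\widehat a$ |
| $w$ | $a,c$ | $a$ | $\widehat a,\widehat c$ |
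| $\widehat c$ | $c$ | $c$ | none |
| $v$ | $a,c$ | $c$ | $\widehat a,\widehat c$ |
| $p$ | $a$ | $c$ | $q,\widehat a$ |

Order them by $w>q>\widehat a$ and $p>v>\widehat c$. Proofs of each formula are totally ordered, so minimal proofs are unique. Under either definition of theory,

$$\emptyset^*=\emptyset,\qquad\{c\}^*=\{c\},\qquad\{a\}^*=\{a,c\}^*=\{a,c\}.$$

Weakening and (1–3) hold by inspection. The only instance of the premise of (4) is $p\triangleright q>\widehat a$, and $p>v\triangleright\widehat a$ satisfies the weakened postulate.

The constant derivation $E_i=\{a\}$ is good, and it is clean because $\emptyset^*\neq\{a\}^*$. Its normal-form proofs are $\widehat a$ and $\widehat c$. Among the available proofs $\widehat a,q,p$, only $q$ is critical, since $p$ has the non-normal subproof $q$. As $q>\widehat a$, the derivation is fair. Yet its limit is $\{a\}$, while $\{a\}^\sharp=\{a,c\}$.

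What fails here is Lemma 1, which the 2003 paper asserts as its Eq. 9. We use (4) only to prove that lemma. So Theorem 1 holds equally for every system that satisfies the postulates as printed in 2003 together with that equation.

## 6 Discussion

Proof orderings were developed for completion in [Bachmair and Dershowitz, 1994], and the abstract theory of canonical presentations is due to Dershowitz and Kirchner [2003; 2006]. Hirokawa, Middeldorp, Sternagel and Winkler [2019] prove the correctness of concrete completion calculi without proof orderings; the theorem treated here concerns arbitrary ordered proof systems. We have not revisited the verification that any particular calculus, such as ground completion, meets its hypotheses.

The proof in [Dershowitz, 2003] has four stages:

1. Cleanliness makes the limit reduced, by transferring redundancy from $E_\infty$ to $E_*$.
2. Fairness makes it complete. This is an induction on the proof ordering, each step of which passes to a persisting proof, selects a critical subproof and replaces it. The invariance of completeness under similarity is also needed.
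3. Uniqueness turns completeness into saturation.
4. A saturated, reduced presentation is canonical, by way of earlier results on $A^\sharp$.

Bonacina and Dershowitz [2007] keep this division into properties of the limit (their Proposition 3.11, Theorem 3.17 and Definition 5.7). They use descents in the proof ordering to show that proofs and redundancies are preserved (their Lemmata 5.3 and 5.5). Our comparison rests on their article through Section 5.2; we have not checked its later proofs.

Several of our ingredients belong to these papers. Lemma 1 is theirs, and Lemma 2 is a pointwise form of their observation that reduced and irredundant presentations coincide. The first half of Lemma 3 spells out the argument of Proposition 8 in [Dershowitz, 2003], where $\mu\Pi E_*$ already appears. The choice of a smallest non-normal subproof occurs in Lemma 6 there. Our paragraph on saturation follows the informal remark after Theorem 3.17 of [Bonacina and Dershowitz, 2007].

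The simplification comes from applying fairness only to proofs that are already minimal in $\Pi E_*$. Such a proof cannot be improved, so a critical obligation inside it is an immediate contradiction, and the normalization loop disappears. The outcome, $M=N$, is also stronger than completeness in just the way required: cleanliness is a statement about $\Gamma M$, and canonicity is a statement about $\Gamma N$. Nothing remains to be transferred between presentations. The well-foundedness of the proof ordering enters only through (5), and that of the subproof relation only in Lemma 4.
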